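# On the Cost of Transforming Semi-Markov Equivalent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Markov equivalent causal models on $n$ variables without latents are joined by $O(n^2)$ edge reversals, which leave the number of edges unchanged. We show that with latent variables a transformation cannot always be both short and sparse. For infinitely many $n$ we construct two models with $n$ observables and $O(n\log n)$ edges that entail the same conditional independences. They are joined by single edge changes through equivalent models that are just as sparse. Yet every sequence of moves between them inside the equivalence class either has length at least $2^{n/\mathrm{polylog}\,n}$ or contains a model with $\Omega(n^2/\log^4 n)$ edges. The moves include inserting, deleting and reversing an edge, and collapsing, embedding and connecting latents. For acyclic path diagrams with fixed adjacencies, we show that a shortest sequence of equivalence-preserving edge replacements can have length $2^{\Theta(n^2)}$, and that deciding whether one exists is PSPACE-complete.

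## 1 Introduction

A causal model that agrees with the data is rarely the only one that does. A researcher who has found one needs to know its competitors, and a natural way to find them is to modify the model step by step without changing the conditional independences it entails. Such a search is useful if it reaches the competitors in a reasonable number of steps, through models of reasonable size.

Under causal sufficiency both conditions can be met. Chickering [3] showed that any two Markov equivalent directed acyclic graphs are joined by equivalence-preserving reversals, one for each edge on which they differ.

Models with latent variables that entail the same conditional independences among their observables are called **semi-Markov equivalent**. Pearl [13] proposed rules for reversing an edge of a path diagram and for exchanging it with a correlated error. Desjardins [4] gave a counterexample to an early form of these rules, offered more specialized sufficient rules, and argued that single edge transformations are too limited. His own method first forms the marginal dependency graph, which has an edge for every pair of observables that cannot be separated. It then expands that graph into a model and simplifies the model with four operators.

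The strongest positive result we know for this equivalence is that of Zhang and Spirtes [19] (see also Tian [16]): equivalent maximal ancestral graphs without undirected edges are joined by $O(n^2)$ changes of a single edge mark. These graphs also have an edge for every inseparable pair. Both methods therefore take a detour through graphs that can be dense even when the models of interest are sparse. One could hope that better rules would avoid the detour.

In this paper, we show that avoiding the detour can make a transformation nearly exponentially long. The bound holds for a class of moves that includes the operations just mentioned, and the intermediate models may have any latent structure. We then determine the limits of rules of Pearl's form. Even if every valid replacement is allowed, the worst case takes $2^{\Theta(n^2)}$ steps, and reachability is PSPACE-complete. We know of no earlier superpolynomial lower bound on the length of such transformations. The proofs draw on the reconfiguration of Boolean formulas [6, 7, 8, 12] and on lower bounds for rectifier networks [9]. What is new is the simulation of formulas by semi-Markov equivalence classes.

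## 2 Formal preliminaries

A **model** is a directed acyclic graph whose vertices are divided into **observables** and **latents**. Latents may have any parents and children, and isolated latents are ignored. The **size** of a model is its number of edges. Two models on the same observables are **equivalent** if they have the same d-separations among the observables.

A latent $L$ **reaches** a vertex $v$ if there is a directed path from $L$ to $v$ on which every vertex before $v$ is latent. The **projection** of a model is a graph on the observables, whose edges we call **links**. It has a link $u\to v$ if the model has a directed path from $u$ to $v$ with latent interior. It has a link $u\leftrightarrow v$ if some latent reaches both $u$ and $v$. The pair is then **confounded**, and the model has a **confounding path** $u\leftarrow\cdots\leftarrow L\to\cdots\to v$ with latent interior.

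An **inducing path** is a path of links on which every interior vertex is a collider and an ancestor of an endpoint. An inducing walk is defined in the same way, and can be shortened to an inducing path by cutting out repetitions. Two observables are **inseparable** if no set of other observables d-separates them. A triple $(u,v,w)$ is **unshielded** if $v$ is inseparable from $u$ and from $w$, while $u$ and $w$ are separable.

The **maximal ancestral graph** (MAG) of a model joins each inseparable pair $u,v$, with an arrowhead at $u$ exactly when $u$ is not an ancestor of $v$. It entails the same independences as the model. We use the following standard facts [14, 17].

- **(F1)** Two observables are inseparable if and only if an inducing path joins them.
- **(F2)** Models with the same inseparable pairs and the same ancestor relations among observables are equivalent.
- **(F3)** Equivalent models have the same inseparable pairs. For an unshielded triple $(u,v,w)$, they agree on whether $v$ is an ancestor of at least one of $u,w$.
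- **(F4)** If $u$ is not an ancestor of $v$, every inducing path between them has an arrowhead at $u$.

## 3 Transforming causal models

A lower bound should not depend on one particular list of rules, so we allow a generous class of transformations.

### 3.1 Moves and routes

Two models on the same observables differ by a **move** if one of the following holds:

1. every pair confounded in one of them is confounded in the other;
2. one is obtained from the other by reversing an edge;
3. one is obtained from the other by collapsing a latent into an observable.

A move of the first kind may change any number of edges. Inserting edges, deleting edges and collapsing two latents are of this kind. So is exchanging $u\to v$ with $u\leftarrow L\to v$. So are Desjardins's operator **EL**, which embeds a latent and leaves the confounded pairs unchanged, and his operator **CL**, which connects two latents and can only add confounded pairs. Thus every application of his four operators that keeps the set of observables is a move, as is its inverse.

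A **route** is a sequence of equivalent models in which consecutive models differ by a move. Its **length** is the number of moves, and its **size** is the largest size of a model on it. The requirement of equivalence is essential, since otherwise one could delete every edge and start again.

The detour through the MAG gives the following bound, an easy consequence of [19] (proved in the appendix, like the theorems after it).

**Theorem 1** *Any two equivalent models with $n$ observables and size at most $s$ are joined by a route of length and size $O(s+n^2)$. Each of its moves inserts an edge, deletes an edge, or exchanges $u\to v$ with $u\leftarrow L\to v$.*

### 3.2 Length against size

Our main result is that the term $n^2$ in the size is nearly necessary, even between models that a sparse route does join.

**Theorem 2** *There are constants $\gamma,C>0$ such that, for infinitely many $n$, there are two equivalent models with $n$ observables and the following properties.*

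*(i) They are joined by a route of size $O(n\log n)$ in which each move inserts or deletes one edge.*

*(ii) Every route between them of size at most $\gamma n^2/\log^4 n$ has length at least $2^{n/\log^C n}$.*

By Theorem 1, the size threshold is optimal up to a factor $O(\log^4 n)$. The exponent of the length is also optimal up to a polylogarithmic factor. There are only $2^{O(n\log^2 n)}$ models of size $O(n\log n)$, up to the names of latents, so any pair with property (i) has a sparse route no longer than that.

The proof represents the clauses of a Boolean formula by observables, and its variables by subtrees of confounded observables. A clause *holds* a variable when it is confounded with that variable's subtree. Two clauses that need opposite values of a variable cannot both hold it, because this would create a forbidden inducing path.

A clause that holds one of its variables obtains many required dependencies through inducing paths, at the cost of one edge. A clause that holds none must obtain them through directed paths. We choose these dependencies so that even embedded and connected latents cannot supply them cheaply to many clauses. Every sparse model in the class must then nearly satisfy the formula. Finally, we choose a formula whose near-solutions can only be traversed by running a counter through all its values.

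## 4 Transforming path diagrams

Pearl's rules act on a narrower class of models. A **path diagram** is a graph on the observables with no directed cycle and at most one link, directed or bidirected, on each pair. It stands for the model with a separate latent for each bidirected link. A **replacement** changes the link on one adjacent pair into another of $u\to v$, $u\leftarrow v$, $u\leftrightarrow v$, provided that the result is an equivalent path diagram.

Desjardins [4] notes that his Rules 1′ and 2′ could be supplemented by many further sufficient rules. Whatever sound rules of this form are added, each application is a replacement. The following theorem therefore limits all of them.

**Theorem 3** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, some two path diagrams on $n$ variables are joined by replacements, but by no sequence of fewer than $2^{\gamma n^2}$ replacements.*

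At most $3^{n(n-1)/2}$ diagrams have given adjacencies, so this is optimal up to the constant $\gamma$. The corresponding distance is $O(n^2)$ both for directed acyclic graphs [3] and for MAGs without undirected edges [19]. The same construction shows how hard it is to tell which alternatives can be reached.

**Theorem 4** *Deciding whether two given equivalent path diagrams with the same adjacencies are joined by replacements is PSPACE-complete.*

### 4.1 Example

Take the links

$$A\to V_x,V_y,\qquad V_x,V_y\to W,\qquad W\to B_1,B_2,$$

together with $Z,Z'\to A,W$, $Z_1\to B_1$ and $Z_2\to B_2$, which fix orientations. The diagram $P$ also has

$$V_x\leftrightarrow B_1,\qquad V_y\leftrightarrow B_2,\qquad V_x\to B_2,\qquad V_y\to B_1 .$$

The diagram $P'$ has $V_x$ and $V_y$ exchanged in these four links. The two are equivalent. In both, inducing paths make $A$ inseparable from $B_1$ and $B_2$, while $B_1$ and $B_2$ are separable.

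If we change $V_x\leftrightarrow B_1$ in $P$ to $V_x\to B_1$, then $A$ becomes separable from $B_1$. If we first change $V_y\to B_1$ to $V_y\leftrightarrow B_1$, we create the inducing path $B_1\leftrightarrow V_y\leftrightarrow B_2$.

The two diagrams represent the two solutions of $(x\vee\neg y)\wedge(\neg x\vee y)$, and Lemma 9 shows that no replacements join them. Once the links $A\to B_1$ and $A\to B_2$ are added, four replacements suffice. Theorem 2 comes from making such shortcuts expensive.

## 5 Conclusion

Passing through a graph of all inseparable pairs, as Desjardins and Zhang and Spirtes do, is nearly optimal in the worst case among routes of polynomial length. This remains true when embedded and connected latents are allowed. With fixed adjacencies, even the largest sound set of single edge rules can need a number of steps exponential in $n^2$.

These are worst-case results about conditional independence. We do not claim that the models constructed are distribution equivalent, and our theorems do not settle the corresponding questions for that finer relation. We also leave open whether the logarithmic factors in Theorem 2 can be removed.

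## 6 Appendix: Proofs

**Theorem 1** *Equivalent models with $n$ observables and size at most $s$ are joined by a route of length and size $O(s+n^2)$, made of single edge insertions, deletions and exchanges.*

**Proof:** Let $M$ be one of the models. Let $G$ be its MAG, written as a model with a new latent for each bidirected edge, and let $M^+$ be the union of $M$ and $G$. All three have the same ancestor relations among observables.

Each link of $G$ can be replaced by an inducing path of $M$, which by (F4) has an arrowhead wherever the link does. This turns an inducing path of $M^+$ into an inducing walk of $M$. So all three have the same inseparable pairs.

Ancestry and inseparability only grow when edges are added. By (F2), we can therefore pass from $M$ to $M^+$ by insertions and from $M^+$ to $G$ by deletions, without leaving the class. Do the same for the other model. The two MAGs are joined by the mark changes of [19, Theorem 3], whose proof has three stages and changes each mark at most once per stage. $\square$

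**Theorem 2** *For infinitely many $n$, two equivalent models with $n$ observables are joined by single edge insertions and deletions within size $O(n\log n)$, while every route between them of size at most $\gamma n^2/\log^4 n$ has length at least $2^{n/\log^C n}$.*

The proof needs some terminology and four lemmas.

A **formula** is a list of clauses, possibly with repetitions, in which no clause contains a variable twice. Two clauses **clash** if they contain opposite literals. The formula is **unmixed** if clashing clauses never share a literal. This holds, for instance, if each clause is all positive or all negative. Two solutions are **flip-connected** if one can pass between them through solutions, changing one variable at a time.

A partial assignment leaves a clause **unmet** if it makes none of its literals true. Two partial assignments are **compatible** if they have a common completion. A **$\delta$-chain** of length $T$ from a solution $a$ to a solution $b$ is a sequence $a=\sigma_0,\dots,\sigma_T=b$ of partial assignments, with consecutive terms compatible, each leaving at most a fraction $\delta$ of the clauses unmet.

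An **occurrence** is a clause together with one of its literals. A **selection** is a set of occurrences that includes at least one from each clause and no two with opposite literals. The true occurrences of a solution $a$ form a selection $H(a)$. If $a$ and $b$ are flip-connected, we can pass from $H(a)$ to $H(b)$ through selections, one occurrence at a time. At each flip we remove the occurrences of the old literal and then add those of the new one.

A model is **framed** by disjoint sets $\mathcal A,\mathcal B$ of observables if it has further observables $Z$, $Z'$ and $Z_B$ for $B\in\mathcal B$, called **pins**, such that:

- pins have no observable proper ancestors, and members of $\mathcal B$ have no observable proper descendants;
- $Z$ and $Z'$ are each inseparable from exactly the members of $\mathcal A$;
- $Z_B$ is inseparable from $B$ and from nothing else.

The first lemma uses the argument behind visible edges [18].

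**Lemma 5** *Let $M_0$ be framed by $\mathcal A,\mathcal B$. Let $A\in\mathcal A$ and $B\in\mathcal B$ be inseparable, with $A$ an ancestor of $B$ in $M_0$. In any equivalent model $M$, every inducing path between them is either $A\to B$ or has the form*

$$A\to v_1\leftrightarrow\cdots\leftrightarrow v_r\leftrightarrow B .$$

*Each $v_i$ is an ancestor of $B$ in $M$, is inseparable from $B$, and is neither a pin nor a member of $\mathcal A\cup\mathcal B$.*

**Proof:** We apply (F3) three times. The triples $(Z,A',Z')$ show that no $A'\in\mathcal A$ is an ancestor of $Z$ in $M$. The triple $(Z,A,B)$ then shows that $A$ is an ancestor of $B$. The triples $(Z_{B'},B',v)$ show that $B'\in\mathcal B$ has no child in the projection except possibly $Z_{B'}$, and hence no other observable proper descendant.

Every vertex of the path is thus an ancestor of $B$. Each final segment is therefore an inducing path, and each $v_i$ is inseparable from $B$. So $v_i$ is not $Z$, $Z'$ or a member of $\mathcal B$. It is not a pin $Z_{B'}$ either, because it has two neighbours.

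Suppose that some $A'\in\mathcal A$ on the path, possibly $A$, has an arrowhead on the link leading towards $B$. By (F4) there is an inducing path from $Z$ into $A'$. Followed by the final segment, it gives an inducing walk from $Z$ to $B$, which is impossible. So no $v_i$ is in $\mathcal A$, and the first link points out of $A$. The other links are bidirected, since the $v_i$ are colliders and $B\to v_r$ has been excluded. $\square$

Two words of equal length **avoid** each other if they differ in every position. The next lemma is a variant of known random disjointness constructions [9, 10].

**Lemma 6** *Let $m$ be large and $q=\lceil3\log_2m\rceil$. There are words $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in\{1,\dots,q\}^q$ such that:*

*(a) each $\beta_c$ avoids $\alpha_i$ for at least $m/8$ indices $i$;*

*(b) there are no $q$ indices $i$ and $q$ indices $c$ for which every $\alpha_i$ avoids every $\beta_c$.*

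**Proof:** Choose all letters independently and uniformly. A random word avoids a given word with probability $(1-1/q)^q\ge1/4$. By Chernoff's bound, (a) fails with probability at most $me^{-m/32}$.

Fix $q$ indices of each kind and one position. Avoidance at that position requires some subset of the alphabet to contain all $q$ letters from the $\alpha_i$ and none of the $q$ letters from the $\beta_c$. For a subset of density $p$ this has probability $(p(1-p))^q\le4^{-q}$, and there are $2^q$ subsets. The $q$ positions are independent, so (b) fails with probability at most $m^{2q}2^{-q^2}\le m^{-q}$. $\square$

**Lemma 7** *Fix $\Delta$. Consider an unmixed formula with $m$ clauses, $m$ large, each of at most $\Delta$ literals. Suppose every variable occurs with both signs and in at most $\Delta$ clauses. There are equivalent models $M_H$, one for each selection $H$, on $\Theta(m\log m)$ observables, such that:*

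*(a) $M_H$ has size $O(m\log^2m)$, and adding an occurrence to $H$ inserts one edge;*

*(b) every model $M$ in their equivalence class determines a partial assignment $\sigma_M$, which is $a$ when $M=M_{H(a)}$;*

*(c) models in the class that differ by a move determine compatible partial assignments;*

*(d) if $\sigma_M$ leaves $U$ clauses unmet, then $M$ has size $\Omega(Um/\log^2m)$.*

*The implied constants depend only on $\Delta$.*

**Proof:** Take the words of Lemma 6, with the $\beta_c$ indexed by clauses. Two distinct clauses *meet* if they share a variable.

Give each clause $c$ a colour $\kappa(c)$, so that two clauses get different colours if they meet or both meet a third. Colour the variables so that two variables get different colours if they occur in the same clause or in clauses that meet. Greedy colouring uses $O(1)$ colours in both cases.

*Observables.* There is an observable $B_c$ for each clause, and an observable $A_{\kappa,i}$ for each clause colour $\kappa$ and each $i\le m$. These form $\mathcal B$ and $\mathcal A$, and we add their pins.

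The remaining observables form disjoint trees. There is one tree for each variable colour, and one *reserve tree* for each clause colour. A tree consists of a *hub* and, for each $A_{\kappa,i}$, a *leg*, which is a path of $q$ further vertices attached to the hub. The exception is that the reserve tree of colour $\kappa$ omits the legs of the $A_{\kappa,i}$.

The $j$th vertex of a leg of $A_{\kappa,i}$ has the label $(\kappa,j,\alpha_i(j))$, and the last vertex is the *tip*. The hub has a label of its own. In all there are $\Theta(mq)$ observables and $O(q^2)$ labels.

*Tokens.* The tokens of a clause $c$ are its variables and a reserve token $r_c$. A variable lives in the tree of its colour and *serves* the clauses that contain it. The token $r_c$ lives in the reserve tree of colour $\kappa(c)$ and serves the clauses that meet $c$. Thus the tokens of one clause live in different trees, and the clauses served by one token have different colours.

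The label $(\kappa,j,g)$ is *open* for a token if the token serves a clause $d$ of colour $\kappa$ and $g\ne\beta_d(j)$. The hub's label is always open. A vertex of the token's tree is open if its label is. So the whole leg of $A_{\kappa,i}$ is open exactly when the token serves a clause $d$ of colour $\kappa$ and $\alpha_i$ avoids $\beta_d$.

*Links.* The projection of $M_H$ is to have the following links.

1. $Z,Z'\to A_{\kappa,i}$ and $Z_{B_c}\to B_c$.
2. $A_{\kappa,i}\to v$ for the tip $v$ of each of its legs.
3. $u\leftrightarrow v$ for neighbours $u,v$ in a tree.
4. $B_c\leftrightarrow B_d$ for distinct clauses that do not clash.
5. For each token of $c$ and each vertex $v$ of its tree, $v\to B_c$ if $v$ is open for the token, and $v\leftrightarrow B_c$ otherwise.
6. An additional link $v\leftrightarrow B_c$ when $v$ is the hub of the tree of $r_c$, or of a variable whose occurrence in $c$ belongs to $H$.

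*Proof of (a).* Links 1 and 2 are edges, and each link 3 gets its own latent. The complement of a graph of bounded degree on $m$ vertices has its edges covered by $O(\log m)$ cliques [1]. One latent per clique therefore supplies links 4 with $O(m\log m)$ edges.

For links 5, fix a tree, a label and a clause colour. Consider the clauses of that colour that have a token in the tree. Add a latent $L$ whose parents are the vertices of the tree with that label, and whose children are those $B_c$ for whose token the label is open. Add a latent $L'$ whose children are the other $B_c$ under consideration. For each vertex $v$ of the tree with that label, add a latent with children $v$ and $L'$.

Besides links 5, these latents only confound clauses of equal colour, which do not clash. They use $O(mq^2)$ edges in total.

Finally, for each clause $c$ and each of its tokens, add a latent with child $B_c$. Give it the hub as a second child when link 6 is required. This proves (a).

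*Equivalence.* Ancestor relations among observables do not depend on $H$. Consider an inducing path of $M_H$ with nonempty interior. Pins are never colliders, and the $B_c$ have no proper descendants. An $A_{\kappa,i}$ is a collider only between $Z$ and $Z'$, which would be the endpoints, and it is an ancestor of neither. The interior therefore lies in a single tree.

The only observable proper descendants of tree vertices are in $\mathcal B$. So one endpoint is some $B_c$, and $c$ has a token in that tree. There are three possibilities for the other endpoint.

- It is a vertex of the tree. Then it is already linked to $B_c$.
- It is some $B_d$. Suppose that $c$ and $d$ clash. By the colourings, their tokens in the tree are the same variable $x$. The interior vertices are then open for $x$, so both end links are of type 6. Since $H$ is a selection, $c$ and $d$ contain the same literal of $x$. This is impossible in an unmixed formula. Hence $B_c$ and $B_d$ are already linked.
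- It is some $A_{\kappa,i}$. Then the path runs along a wholly open leg to the hub and ends with a link of type 6. Conversely, every such path is inducing.

The tokens of $c$ serve only $c$ and clauses that meet $c$. The reserve token serves all of the latter, and a variable selected in $c$ serves $c$. Consequently:

> $(\ast)$ $A_{\kappa,i}$ and $B_c$ are inseparable exactly when $\alpha_i$ avoids $\beta_d$ for a clause $d$ of colour $\kappa$ that equals or meets $c$. In that case $A_{\kappa,i}$ is an ancestor of $B_c$.

All other inseparable pairs are joined by links 1–5. Nothing here depends on $H$, so the $M_H$ are equivalent by (F2). They are framed by $\mathcal A,\mathcal B$.

*Proof of (b).* Let $M$ be any equivalent model. For a variable $x$, let $K_x$ be the set of vertices joined to the hub of its tree by a tree path all of whose vertices are open for $x$. A clause $c$ containing $x$ *holds* $x$ in $M$ if $B_c$ is confounded with a vertex of $K_x$.

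Let $c$ and $d$ contain $x$ with opposite signs. For each vertex $v$ of the tree of $x$, the triple $(B_c,v,B_d)$ is unshielded. Hence (F3) gives:

> $(\ast\ast)$ In $M$, the vertex $v$ is an ancestor of $B_c$ or $B_d$ exactly when it is open for $x$.

Next let $u,v$ be neighbours in this tree. Let $w$ be another tree neighbour of $u$ or, if $u$ is a tip, its parent in $\mathcal A$. The unshielded triple $(w,u,v)$ shows that $u$ is not an ancestor of $v$ in $M$. By symmetry and (F4), $M$ has an inducing path between $u$ and $v$ with arrowheads at both ends.

If $c$ and $d$ both held $x$, we could concatenate such paths along $K_x$ and add a bidirected link at each end. By $(\ast\ast)$ this would be an inducing walk between the separable vertices $B_c$ and $B_d$. So all clauses that hold $x$ contain the same literal of $x$.

Let $\sigma_M$ make that literal true, and leave $x$ unassigned if no clause holds it. In $M_H$ the holdings are exactly the occurrences in $H$. Every variable occurs with both signs, so $M_{H(a)}$ determines $a$.

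*Proof of (c).* Suppose that $M$ and $M'$ differ by a move, but $\sigma_M$ and $\sigma_{M'}$ are incompatible. Then some $c,d$ contain a variable $x$ with opposite signs, and there are $u,v\in K_x$ with

$$B_c\leftrightarrow u\ \text{ in }M,\qquad B_d\leftrightarrow v\ \text{ in }M'.$$

By the proof of (b), neither link is present in the other model. This excludes moves of the first kind. It also excludes reversing an edge with an observable end. An edge out of an observable lies on no confounding path, so such a reversal is of the first kind.

For the remaining moves, note that $B_d$ is confounded in $M$ with neither $B_c$ nor $u$.

Suppose the move reverses an edge $L\to L'$ of $M$ between latents. A confounding path for $B_c\leftrightarrow u$ must use this edge, so $L'$ reaches some $y\in\{B_c,u\}$ in $M$. A confounding path for $B_d\leftrightarrow v$ in $M'$ must use $L'\to L$. Hence $B_d$ is reached in $M$ either by $L$ or by a latent that reaches $L'$. In both cases $B_d\leftrightarrow y$ in $M$, a contradiction.

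Otherwise we may assume, by symmetry, that $M'$ arises from $M$ by collapsing a latent $L$ into an observable $w$. A confounding path for $B_c\leftrightarrow u$ must contain $L$, so $L$ reaches some $y\in\{B_c,u\}$. A confounding path for $B_d\leftrightarrow v$ in $M'$ must end with an edge into $w$ that enters $L$ in $M$.

If $w=v$, some latent of $M$ reaches both $B_d$ and $L$, so again $B_d\leftrightarrow y$ in $M$. If $w=B_d$, the part of the first path between $L$ and $B_c$ gives a link between $B_d$ and $B_c$ in $M'$. Both cases are impossible.

*Proof of (d).* Let $c$ be unmet, so that it holds no variable. We claim that the projection of $M$ has the link $A_{\kappa(c),i}\to B_c$ if and only if $\alpha_i$ avoids $\beta_c$. No clause that meets $c$ has colour $\kappa(c)$, so necessity follows from $(\ast)$.

For sufficiency, $(\ast)$ gives an inducing path in $M$, to which Lemma 5 applies. Suppose it has interior vertices $v_1,\dots,v_r$. They are tree vertices, and consecutive ones are inseparable, so they form a path in one tree. They are inseparable from $B_c$, so a token of $c$ lives in that tree.

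The vertex $v_1$ is the tip of a leg of $A_{\kappa(c),i}$. The reserve tree of $c$ has no such leg, so the token is a variable $x$ of $c$. The leg is wholly open for $x$, so $v_1\in K_x$. Each $v_j$ is an ancestor of $B_c$, and is therefore open by $(\ast\ast)$. Thus $v_r\in K_x$ and $c$ holds $x$. This contradiction proves the claim.

We finish with Nechiporuk's counting argument (see [9]). Choose a colour $\kappa$ shared by $\Omega(U)$ unmet clauses, and consider only these clauses and the observables $A_{\kappa,i}$. By Lemma 6(a), there are $\Omega(Um)$ links $A_{\kappa,i}\to B_c$ between them.

Say that $A_{\kappa,i}$ *feeds* a latent if a directed path with latent interior leads from it to that latent. By the claim and Lemma 6(b), a latent fed by at least $q$ of the $A_{\kappa,i}$ reaches fewer than $q$ of the $B_c$.

For each link, choose a directed path of $M$ that produces it. Charge the link to the first edge of the path whose head is either $B_c$ or a latent fed by at least $q$ of the $A_{\kappa,i}$. The tail of this edge leaves at most $q$ possibilities for $i$, and its head leaves at most $q$ possibilities for $c$. Each edge is thus charged at most $q^2$ times, and $M$ has $\Omega(Um/q^2)$ edges. $\square$

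The last lemma adapts the method of encoded registers and proofs of proximity of [7] (see also [8]) to a counter. It then reduces the number of occurrences in the manner of [12]. We use two published results.

*Codes* [15]. There is $\eta>0$ such that, for infinitely many $N$, some systematic binary code with $N$ message bits has length $\lambda=O(N)$, distance at least $\eta\lambda$, and an encoding circuit of size $O(N)$.

*Proofs of proximity* [2, 5, 11]. For each $\rho>0$ there are constants $\delta_0\in(0,1/2]$ and $C_0$ with the following property. For every satisfiable circuit of sufficiently large size $s$, there is a formula in its inputs and auxiliary variables, with at most $s\log^{C_0}s$ clauses of bounded width. Every accepted input extends to a solution. In any assignment that falsifies at most a fraction $\delta_0$ of the clauses, the input is within relative Hamming distance $\rho$ of an accepted input. (This is the constant-query verifier with $\log s+O(\log\log s)$ random bits, with each test written as a bounded number of clauses.)

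**Lemma 8** *There are constants $\Delta,\delta,C_1>0$ such that, for infinitely many $N$, some formula satisfying the hypotheses of Lemma 7 has between $N$ and $N\log^{C_1}N$ clauses, and has two flip-connected solutions between which every $\delta$-chain has length at least $2^{N-2}$.*

**Proof:** We first build the counter, ignoring the conditions on occurrences.

Write $E(t)$ for the codeword of an integer $0\le t<2^N$. A circuit of size $O(N)$ accepts exactly the pairs $(E(t),E(t'))$ with $|t-t'|\le1$. Let $\Phi$ be its proof of proximity formula for $\rho=\eta/8$, with $f$ clauses. By repeating all clauses equally often we may assume $f\ge N$.

Take three registers $X_0,X_1,X_2$ of $\lambda$ bits, indexed modulo 3, and three switch variables $e_0,e_1,e_2$. Let $\Phi_i$ be a copy of $\Phi$ on $(X_i,X_{i+1})$ with its own auxiliary variables. The formula $\varphi$ consists of the clauses $\neg e_i\vee c$ for $c\in\Phi_i$, together with $f$ copies of $e_0\vee e_1\vee e_2$.

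For each $t$ fix a solution $a_t$ in which all registers contain $E(t)$ and all switches are on. To pass from $a_t$ to $a_{t+1}$ by flips, treat the registers in turn. Switch off the two tests that involve the register, rewrite the register and their auxiliary variables, and switch them on again. Hence $a=a_0$ and $b=a_{2^N-1}$ are flip-connected.

Put $\delta_1=\delta_0/4$. Suppose a partial assignment leaves at most a fraction $\delta_1$ of $\varphi$ unmet. Then it turns on some $e_i$ and leaves at most $\delta_0f$ clauses of $\Phi_i$ unmet. In every completion, $X_i$ and $X_{i+1}$ are therefore within distance $\eta\lambda/4$ of codewords $E(t)$ and $E(t')$, with $|t-t'|\le1$. For large $N$ a single bit flip cannot change $t$ or $t'$, so these values are the same in all completions.

Choose such a pair of registers for each term of a $\delta_1$-chain from $a$ to $b$. Consecutive pairs share a register, and a common completion shows that it has the same value in both terms. The larger of the two values thus grows by at most one per step. The chain has length at least $2^N-1$.

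We now bound the occurrences. Let $\varphi$ have $m_0$ clauses of width at most $w$, and put $\varepsilon=\delta_1/(8w)$ and $D=\lceil3/\varepsilon^2\rceil$.

Any set of $k\ge1$ elements has permutations $\pi_1,\dots,\pi_D$ such that, for all subsets $R,S$ of size at least $\varepsilon k$, some $\pi_i(R)$ intersects $S$. Indeed, random permutations fail with probability at most $4^k(1-\varepsilon)^{\varepsilon kD}<1$. Fix such permutations on the set of occurrences of each variable.

The new formula $\psi$ has variables $y_o,z_o,z'_o$ for each occurrence $o$ of $\varphi$. Its clauses are:

- a *cover clause* $\bigvee_{o\text{ in }c}y_o$ for each clause $c$ of $\varphi$;
- an *exclusion clause* $\neg y_o\vee\neg y_{\pi_i(o)}$ whenever $o$ is positive and $\pi_i(o)$ is negative;
- the clauses $\neg y_o\vee\neg z_o\vee\neg z'_o$ and $z_o\vee z'_o$, which ensure that every variable occurs with both signs.

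Each clause is all positive or all negative, so $\psi$ is unmixed. It has $\Theta(m_0)$ clauses, bounded width, and boundedly many occurrences of each variable.

A solution $a$ of $\varphi$ gives a solution $a^*$ of $\psi$: give $y_o$ the truth value of its literal, and set $z_o=0$ and $z'_o=1$. A flip is simulated by turning off the $y_o$ of the old literal and then turning on those of the new one. So $a^*$ and $b^*$ are flip-connected.

Let $\sigma$ be a partial assignment of $\psi$ with $U$ unmet clauses. For a variable of $\varphi$ with $k$ occurrences, call one of its literals *heavy* if $\sigma$ makes $y_o$ true for at least $2\varepsilon k$ occurrences $o$ of that literal. Let $\bar\sigma$ make a literal true when it is heavy and its negation is not.

If both literals are heavy, the choice of permutations gives at least $\varepsilon k$ unmet exclusion clauses. Such variables therefore have at most $U/\varepsilon$ occurrences in total.

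A clause of $\varphi$ left unmet by $\bar\sigma$ has an unmet cover clause, or contains a variable with two heavy literals, or has an occurrence $o$ with $y_o$ true whose literal is not heavy. The number of these clauses is at most

$$U+U/\varepsilon+4\varepsilon wm_0 .$$

This is at most $\delta_1m_0$ whenever $U$ is at most a small enough constant fraction $\delta$ of the clauses of $\psi$.

Take a $\delta$-chain of length $T$ from $a^*$ to $b^*$, and insert between consecutive terms their union. This is still a $\delta$-chain, and of any two consecutive terms one now extends the other. Heavy literals stay heavy under extension, so consecutive terms $\bar\sigma$ are compatible. The first and last are compatible with $a$ and $b$. We obtain a $\delta_1$-chain of length $2T+2$ from $a$ to $b$. Hence $2T+2\ge2^N-1$, and $T\ge2^{N-2}$. $\square$

We can now prove Theorem 2.

**Proof:** Apply Lemma 7 to the formula of Lemma 8, with $m$ clauses and solutions $a^*,b^*$. Take the models $M_{H(a^*)}$ and $M_{H(b^*)}$. They have $n=\Theta(m\log m)$ observables. Flip-connectedness and Lemma 7(a) give a route of single edge insertions and deletions of size $O(m\log^2m)=O(n\log n)$.

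By Lemma 7(d), a model whose partial assignment leaves more than $\delta m$ clauses unmet has size $\Omega(m^2/\log^2m)=\Omega(n^2/\log^4n)$. For small $\gamma$, a route of size at most $\gamma n^2/\log^4n$ contains no such model. By Lemma 7(b) and (c), it yields a $\delta$-chain of the same length. That length is at least $2^{N-2}$, and $N-2\ge n/\log^Cn$ for a suitable $C$. $\square$

**Theorem 3** *For every sufficiently large $n$, some two path diagrams on $n$ variables are joined by replacements, but by no sequence of fewer than $2^{\gamma n^2}$.*

To obtain the exponent $n^2$, each observable must take part in many variables or clauses. A **layout** of a formula assigns a row to each variable and a column to each clause, and so a position to each occurrence. Two columns clash if a clause of one clashes with a clause of the other. We require:

- **(L1)** distinct occurrences have distinct positions;
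- **(L2)** two occurrences in the same row and in clashing columns have opposite literals.

The **row set** of a clause is the set of rows of its variables.

**Lemma 9** *Suppose a formula has a layout with at most $k$ rows, $k$ columns and $k$ distinct row sets. Then there are equivalent path diagrams $P_H$, one for each selection $H$, on $O(k)$ variables and with the same adjacencies. For solutions $a,b$, the diagrams $P_{H(a)}$ and $P_{H(b)}$ are joined by replacements if and only if $a$ and $b$ are flip-connected. A sequence of $T$ replacements between them yields a $0$-chain of length $T+2$.*

**Proof:** Take a variable $V_r$ for each row, $B_s$ for each column, $A_R$ for each row set, and one more variable $W$. Let $\mathcal A$ consist of $W$ and the $A_R$, and let $\mathcal B$ consist of the $B_s$. Add pins, with links from $Z,Z'$ to each member of $\mathcal A$ and from $Z_{B_s}$ to $B_s$. The other links of $P_H$ are:

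1. $A_R\to V_r$ for $r\in R$, and $V_r\to W\to B_s$ for all $r,s$;
2. $B_s\leftrightarrow B_{s'}$ for distinct columns that do not clash;
3. $A_R\to B_s$, unless column $s$ contains a clause with row set $R$;
4. for an occurrence at $(r,s)$, the link $V_r\leftrightarrow B_s$ if it is in $H$, and $V_r\to B_s$ otherwise.

Ancestor relations do not depend on $H$. An interior vertex of an inducing path is not a pin or a member of $\mathcal B$. Nor is it in $\mathcal A$, since both its neighbours would be its parents, hence the endpoints, and it is an ancestor of neither. No two of the $V_r$ are adjacent. So the only inducing paths with an interior are $B_s\leftrightarrow V_r\leftrightarrow B_{s'}$ and $A_R\to V_r\leftrightarrow B_s$.

In the first case the columns do not clash, by (L2), so the endpoints are adjacent. Paths of the second kind supply every pair omitted in item 3, because $H$ has an occurrence in each clause. The inseparable pairs are thus the adjacent pairs and all pairs $A_R,B_s$. The $P_H$ are equivalent by (F2), and are framed by $\mathcal A,\mathcal B$.

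Adding or removing one occurrence of a selection is therefore a replacement. Hence flip-connected solutions give diagrams joined by replacements.

Conversely, let $P$ be any equivalent diagram with the same adjacencies. Let $H_P$ consist of the occurrences at positions $(r,s)$ with $V_r\leftrightarrow B_s$ in $P$. We show that $H_P$ is a selection.

Suppose it has opposite literals at $(r,s)$ and $(r,s')$. These columns clash, so $(B_s,V_r,B_{s'})$ is unshielded. By (F3), $V_r$ is an ancestor of $B_s$ or $B_{s'}$ in $P$. Then $B_s\leftrightarrow V_r\leftrightarrow B_{s'}$ is inducing, a contradiction.

Next let a clause $c$ have row set $R$ and column $s$. The variables $A_R$ and $B_s$ are inseparable but not adjacent. By Lemma 5, $P$ has a path $A_R\to V_r\leftrightarrow B_s$, where $r\in R$. By (L1), the occurrence at $(r,s)$ belongs to $c$. So $H_P$ is a selection.

A replacement changes $H_P$ by at most one occurrence. Making the literals of $H_P$ true at each step, and adding $a$ and $b$ at the ends, gives the required $0$-chain. The completions of each of its terms form a subcube of solutions, and consecutive subcubes intersect. So $a$ and $b$ are flip-connected. $\square$

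We can now prove Theorem 3. Formulas whose solutions are exponentially far apart are known [6], but we need one with a small layout.

**Proof:** Let $N=h^2$. For each *level* $k=1,\dots,N$ take variables $x_{k,1},\dots,x_{k,6}$, with the five clauses $\neg x_{k,j+1}\vee x_{k,j}$. For $k\ge2$ add the three clauses

$$\neg x_{k,1}\vee x_{k,2}\vee x_{k-1,6},\qquad \neg x_{k,3}\vee x_{k,4}\vee\neg x_{k-1,1},\qquad \neg x_{k,5}\vee x_{k,6}\vee x_{k-1,6}.$$

There are thus eight *types* of clause. Whenever two distinct clauses share two variables, both variables have opposite signs in them. So the formula is unmixed.

A solution is determined by the numbers $p_k\in\{0,\dots,6\}$ of true variables at each level. The constraints say that $p_k\in\{1,5\}$ forces $p_{k-1}=6$, and that $p_k=3$ forces $p_{k-1}=0$. Let $a$ have all $p_k=0$, and let $b$ have all $p_k=6$.

Any two solutions whose values $p_j$ are all even, and which agree above level $k$, are flip-connected. This follows by induction on $k$. To change $p_k$ by two, first bring $p_{k-1}$ to the required end. The even value of $p_{k+1}$ imposes no constraint. In particular, $a$ and $b$ are flip-connected.

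Now take a $0$-chain from $a$ to $b$. Each term leaves at most one variable per level unassigned, since otherwise some completion would violate a two-literal clause. Choose a common completion for each pair of consecutive terms. This gives a sequence of solutions from $a$ to $b$ in which each $p_k$ changes by at most one per step.

While $p_k$ crosses from one end of its range to the other, it visits $1,3,5$ in this order or its reverse. At those times $p_{k-1}$ equals $6,0,6$, so $p_{k-1}$ crosses twice. A crossing of $p_1$ takes at least six steps. The chain therefore has length at least $6\cdot2^{N-1}\ge2^N+2$.

For the layout, put $x_{k,j}$ in row $(j,\ k\bmod3h)$. Put the clause of type $\theta$ at level $k$ in column $(\theta,\ k\bmod3,\ \lfloor k/h\rfloor)$. There are $O(h)$ rows, columns and row sets.

Take two occurrences in the same row whose columns are equal or clash. The last coordinates of these columns differ by at most one. The levels of the two variables then differ by at most $2h$, so the variables are equal. Their clauses $c,c'$ consequently have levels that differ by at most one.

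If the columns are equal, then $c$ and $c'$ have the same type and congruent levels modulo 3, so $c=c'$. This proves (L1).

If the columns clash, let $d,d'$ be clashing clauses in them. Their levels also differ by at most one. The level difference of $(d,d')$ is congruent modulo 3 to that of $(c,c')$, and hence equal to it. The types agree as well, so $c$ and $c'$ clash. As the formula is unmixed, their common variable has opposite signs. This proves (L2).

Lemma 9 now gives two diagrams on $O(h)$ variables that are joined by replacements but need at least $2^{h^2}$ of them. Adding isolated variables covers every large $n$. $\square$

**Theorem 4** *Deciding whether two given equivalent path diagrams with the same adjacencies are joined by replacements is PSPACE-complete.*

**Proof:** Equivalence can be tested in polynomial space by running through all d-separation statements. Replacements can then be guessed one at a time, and Savitch's theorem places the problem in PSPACE.

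Deciding whether two solutions of a 3-CNF formula $\varphi$ are flip-connected is PSPACE-complete [6]. Introduce a variable $y_\ell$ for each literal $\ell$. Replace each clause $c$ by $\bigvee_{\ell\in c}y_\ell$, and add $\neg y_x\vee\neg y_{\neg x}$ for each variable $x$. The new formula is unmixed.

Its solutions correspond to the partial assignments of $\varphi$ with no unmet clause, and a flip assigns or unassigns one variable. A flip in $\varphi$ is simulated by two such steps. Conversely, a sequence of such steps is a $0$-chain, whose ends are flip-connected. So the translation preserves flip-connectedness in both directions.

Give each variable its own row and each clause its own column. Then (L1) is immediate, and (L2) holds because the formula is unmixed. The diagrams of Lemma 9 can be built in polynomial time, which completes the reduction. $\square$
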